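# APPROXIMATIONS OF BAYES DECISION PROBLEMS WITH QUASICONVEX LOSS: THE ACCURACY OF THE BEST IMPORTANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

A Bayes decision problem can be approximated by minimizing an importance sampling average of $n$ losses. We ask how small the relative error of the resulting infimum can be made by the choice of the importance function. Let the loss be nonnegative, lower semicontinuous and quasiconvex in an action ranging over a closed convex subset of $\mathbb R^q$, and let every action have finite expected loss. For $q\ge4$, some importance function gives expected relative error at most $C(\log n/n)^{1/(q-1)}$, with $C$ an absolute constant. For each such $q$ this order is optimal in the worst case over priors, already for the 0–1 loss of point estimation. For $q\le 3$ the worst-case order is $n^{-1/2}$, up to a logarithmic factor. The importance function depends on the problem, and the results concern infima rather than minimizers.

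Keywords: Bayes risk, importance sampling, quasiconvex loss, relative error, Helly's theorem.

## 1. Introduction and Problem Setting

Let $\Pi$ be a prior or posterior distribution on a measurable space $\Theta$, let $A$ be a set of actions and let $L$ be a loss function. The Bayes risk is

$$V=\inf_{a\in A}f(a),\qquad f(a)=\int L(a,\theta)\,\Pi(d\theta).\tag{1.1}$$

We assume throughout:

A1 $A$ is a nonempty closed convex subset of $\mathbb R^q$, and $L:A\times\Theta\to[0,\infty)$ is jointly measurable.

A2 $L(\cdot,\theta)$ is lower semicontinuous and quasiconvex, that is, the sets $\{a\in A:L(a,\theta)\le s\}$ are closed and convex.

A3 $f(a)<\infty$ for every $a\in A$, and $V>0$.

Condition A2 holds for every loss $\Phi(\|a-\theta\|)$ with $\Phi$ nondecreasing and left continuous. The function $f$ need not be quasiconvex and can have any number of local minima.

An *importance distribution* is a probability measure $P$ with $\Pi\ll P$. Its density, when it has one, is the importance function. With $w=d\Pi/dP$ and independent draws $\theta_1,\dots,\theta_n$ from $P$, the Bayes risk is approximated by the infimum of

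$$f_n(a)=\frac1n\sum_{i=1}^nL(a,\theta_i)w(\theta_i).\tag{1.2}$$

For every $P$ we have $E\inf f_n\le V$. This makes $\inf f_n$ the standard tool for certifying that a proposed action is nearly optimal [13]. It also shows that the excluded case $V=0$ is trivial.

Berger and Salinetti [2] gave a necessary and sufficient condition for $\inf f_n\to V$ almost surely, and verified it for the losses $\Phi(\|a-\theta\|)$ under a tail condition. They noted that the choice of importance function matters, but did not pursue it. For a single nonnegative integral the best choice has no error at all. For an infimum, the sample must also exclude every action that could falsely appear better than the Bayes action, and different actions may be excluded by different rare states. This leads to the following question: *is there always an importance distribution that gives the Bayes risk to a prescribed relative accuracy with a sample size independent of the loss and the prior, and if so, what is that sample size?*

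For $n\ge2$ define

$$e_n(P)=E\left|\frac{\inf f_n}{V}-1\right|,\qquad R_q(n)=\sup\ \inf_P\ e_n(P),\tag{1.3}$$

where the supremum is over all problems satisfying A1–A3 in dimension $q$. It is not evident that $R_q(n)$ tends to zero. We prove

$$c_q\Big(\frac{\log n}{n}\Big)^{1/(q-1)}\le R_q(n)\le C\Big(\frac{\log n}{n}\Big)^{1/(q-1)}\qquad(q\ge4),\tag{1.4}$$

$$c\,n^{-1/2}\le R_q(n)\le C\,n^{-1/2}(\log n)^{3/2}\qquad(q\le3),\tag{1.5}$$

$$R_q(n)\ge c\,n^{-2/(q-1)}\qquad(q\ge3).\tag{1.6}$$

Here and below $c$ and $C$ are positive absolute constants, while $c_q$ and $C_q$ depend only on $q$. Thus for fixed $q\ge4$ the worst-case sample size for relative error $\varepsilon$ has exact order $\varepsilon^{-(q-1)}\log(1/\varepsilon)$. For small fixed $\varepsilon$ it is exponential in $q$. The upper bounds require no growth, smoothness or coercivity of the loss, no moment beyond the first, and no lower bound on $V$. They assert that a good $P$ exists, and we make no claim about the cost of computing it.

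Earlier quantitative results are of a different kind. Shao [17] studies the asymptotics of Monte Carlo Bayes actions for a fixed regular problem. Chatterjee and Diaconis [3] find the sample size for a given pair $(\Pi,P)$, and Beh and Morio [1] optimize $P$ for several prescribed integrals. For bounded losses of finite pseudo-dimension, direct sampling achieves a given relative error with a sample size roughly proportional to $1/V$ [11]. Sensitivity sampling [10], and its refinements such as [8], remove the dependence on $V$ by approximating $f(a)$ in relative error for all $a$ at once. These methods need growth conditions on the loss, and such uniform approximation fails even for the logistic loss [16]. It also fails under A1–A3 (Remark 3.7), so the emphasis of [2] on infima alone is essential here.

Section 2 proves a truncation theorem for integral functionals. Section 3 builds the importance distribution from it. Section 4 proves the lower bounds, all for one loss of the form $\Phi(\|a-\theta\|)$.

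## 2. Truncation of Integral Functionals

In this section $q\ge3$ and $d=q-1$. Families of sets are indexed, so repetitions are allowed.

Let $K$ be compact and convex and let $\mathcal D$ be a finite family of closed convex sets. Write $x_K(\mathcal D)$ for the lexicographically least point of $K\cap\bigcap\mathcal D$, with value $\infty$ if this set is empty. The points of $K$ that precede $x_K(\mathcal D)$ form a convex set disjoint from $\bigcap\mathcal D$. Helly's theorem therefore gives

$$x_K(\mathcal D')=x_K(\mathcal D)\quad\text{for some }\mathcal D'\subset\mathcal D\text{ with }|\mathcal D'|\le q+1.\tag{2.1}$$

In particular, there are at most $q+1$ members whose individual removal changes $x_K(\mathcal D)$.

We begin with a counting lemma. The random marking in its proof is the device of Clarkson and Shor [4] and Tuza [18]. Applied to lexicographic minima, it gives the bound $O(k^q)$ of Matoušek [14]. For the points considered here one dimension can be saved, and this produces the exponent in (1.4).

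**2.2 Lemma:** *Let $Z\subset\mathbb R^q$ be finite, let $\mathcal R$ be a finite family of convex sets, and let $k>0$. Suppose that each $a\in Z$ lies outside at most $k$ members of $\mathcal R$, and that no point of $\operatorname{conv}(Z\setminus\{a\})$ lies in all the members containing $a$. Then*

$$|Z|\le2\,[e(1+k/d)]^d.$$

**Proof:** Assume $|Z|\ge2$. Replacing each $D\in\mathcal R$ by $\operatorname{conv}(D\cap Z)$ preserves the hypotheses. Let $\mathcal R_a$ be the family of members containing $a$. The second hypothesis shows that $\mathcal R_a$ is nonempty and that $a\notin\operatorname{conv}(Z\setminus\{a\})$. Choose a hyperplane $H_a$ strictly separating $a$ from $Z\setminus\{a\}$.

We claim that $H_a\cap\bigcap\mathcal R_a$ is empty. Suppose it contains a point $x$. For each $D\in\mathcal R_a$, the ray from $a$ through $x$ meets $\operatorname{conv}((D\cap Z)\setminus\{a\})$ in a point $y_D$. The point $y_D$ nearest to $a$ lies in every member of $\mathcal R_a$ and in $\operatorname{conv}(Z\setminus\{a\})$, a contradiction.

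Fix a linear functional $\ell$ that is nonconstant on every $H_a$. The affine space $H_a\cap\{\ell=\ell(a)\}$ has dimension $q-2$. By Helly's theorem in that space, it is disjoint from $\bigcap\mathcal T_a$ for some $\mathcal T_a\subset\mathcal R_a$ with $|\mathcal T_a|\le d$. Hence $\ell-\ell(a)$ has a constant nonzero sign on the convex set $H_a\cap\bigcap\mathcal T_a$. Call this the sign of $a$, taking it positive if the set is empty.

If $b\in Z\setminus\{a\}$ lies in $\bigcap\mathcal T_a$, the segment $[a,b]$ crosses $H_a$ inside $\bigcap\mathcal T_a$, so $\ell(b)-\ell(a)$ has the sign of $a$. Thus distinct points $a,b$ of the same sign cannot satisfy both $b\in\bigcap\mathcal T_a$ and $a\in\bigcap\mathcal T_b$.

Mark the members of $\mathcal R$ independently with probability $\gamma=d/(k+d)$. For $a\in Z$, consider the event that all members of $\mathcal T_a$ are marked and every marked member contains $a$. Its probability is at least $\gamma^d(1-\gamma)^k\ge[e(1+k/d)]^{-d}$. By the preceding paragraph, these events are disjoint for points of the same sign. The bound follows. ∎

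The next proposition says that the sets which a randomized action rarely misses can be discarded at little cost, however large their weights.

**2.3 Proposition:** *Let $X\subset\mathbb R^q$ be finite and $Q=\operatorname{conv}X$. Let $\mathcal D$ be a finite family of closed convex sets with finite weights $m_D\ge0$ such that*

$$\sum_{D\not\ni x}m_D\ge1\qquad\text{for all }x\in Q.\tag{2.4}$$

*Let $\lambda$ be a probability measure on $X$ and put $p_D=\lambda(X\setminus D)$. Then, with $c_0=2160$,*

$$\sum_Dm_D(p_D-t)_+\ge1-c_0t^{1/d}\qquad\text{for all }t>0.$$

**Proof:** Fix $\tau>0$. Call $D$ *light* if $p_D\le\tau$ and *heavy* otherwise. Let $K$ be the intersection of $Q$ with all light sets, and let $G(x)$ be the total weight of the heavy sets not containing $x$. By (2.4), $G\ge1$ on $K$. We first show that

$$\lambda\{G\le1-\varepsilon\}\le\tau\,(540/\varepsilon)^d,\qquad0<\varepsilon\le1.\tag{2.5}$$

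Let $Y$ be the set of points in the support of $\lambda$ at which $G\le1-\varepsilon$, and put $\kappa=4(q+1)/\varepsilon$. Form a random family $\mathcal R$ by including each heavy set $D$ independently with probability $\kappa m_D/(1+\kappa m_D)$. For $a\in Y$, let $\mathcal R_a$ consist of the members of $\mathcal R$ containing $a$.

We use the argument of the sampling lemma of Gärtner and Welzl [6]. For heavy $D\ni a$, let $\mathcal E_D$ be the event that $x_K(\mathcal R_a\setminus\{D\})\ne x_K(\mathcal R_a\cup\{D\})$. It is independent of the event $D\in\mathcal R$. Summing over heavy $D\ni a$ and using (2.1),

$$\kappa\sum_Dm_D\Pr(\mathcal E_D,\ D\notin\mathcal R)=\sum_D\Pr(\mathcal E_D,\ D\in\mathcal R)\le q+1.$$

Suppose $x=x_K(\mathcal R_a)\ne\infty$. The heavy sets containing $a$ but not $x$ then have total weight at least $G(x)-G(a)\ge\varepsilon$. For each of them $\mathcal E_D$ occurs and $D\notin\mathcal R$. Therefore

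$$\Pr\Big(K\cap\bigcap\mathcal R_a\ne\emptyset\Big)\le\frac{q+1}{\kappa\varepsilon}=\frac14.$$

Also $E|\mathcal R\setminus\mathcal R_a|\le\kappa G(a)\le\kappa$, so $|\mathcal R\setminus\mathcal R_a|>4\kappa$ has probability at most $1/4$. We can thus fix a realization $\mathcal R$ and a set $Y'\subset Y$ with $\lambda(Y')\ge\lambda(Y)/2$ such that

$$K\cap\bigcap\mathcal R_a=\emptyset\quad\text{and}\quad|\mathcal R\setminus\mathcal R_a|\le4\kappa\qquad\text{for all }a\in Y'.$$

For $a\in Y'$, Helly's theorem gives at most $q+1$ light sets whose intersection $K_a$ is disjoint from $Q\cap\bigcap\mathcal R_a$. Then $a\notin K_a$ and $\lambda(X\setminus K_a)\le(q+1)\tau$.

We now select points from $Y'$. By averaging with respect to $\lambda$, every nonempty $Y''\subset Y'$ contains a point $b$ with $\lambda\{a\in Y'':b\notin K_a\}\le(q+1)\tau$. Starting from $Y''=Y'$, select such a $b$, delete all $a$ for which $b\notin K_a$ or $a\notin K_b$, and repeat. Each step deletes $b$ itself and removes mass at most $2(q+1)\tau$. The selected points form a set $Z$ with

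$$|Z|\ge\frac{\lambda(Y)}{4(q+1)\tau},\qquad\operatorname{conv}(Z\setminus\{a\})\subset K_a\cap Q\quad(a\in Z).$$

Lemma 2.2 applies with $k=4\kappa\le32d/\varepsilon$ and gives $|Z|\le2(90/\varepsilon)^d$. Since $8(q+1)\le6^d$, this proves (2.5).

Integrating (2.5) and using $d\ge2$,

$$\sum_Dm_Dp_D1\{p_D>\tau\}=\int G\,d\lambda\ge1-\int_0^\infty\min\{1,\tau(540/\varepsilon)^d\}\,d\varepsilon\ge1-1080\,\tau^{1/d}.$$

Finally, integrate this inequality against the probability density $t\tau^{-2}$ on $(t,\infty)$. The integral of $p1\{p>\tau\}$ is $(p-t)_+$, and that of $\tau^{1/d}$ is at most $2t^{1/d}$. ∎

To pass to integral functionals, let $m$ be the product of $\Pi$ and Lebesgue measure on $\Theta\times(0,\infty)$. For $z=(\theta,s)$ and $a\in A$ put

$$D_z=\{a\in A:L(a,\theta)\le s\},\qquad B_a=\{z:a\notin D_z\}.$$

Each $D_z$ is closed and convex, and $f(a)=m(B_a)$.

**2.6 Theorem:** *Assume A1–A3 and $q\ge3$. For every $\varepsilon\in(0,1)$ there is a measurable $u\ge0$ on $\Theta$ such that*

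$$\int u\,d\Pi\le c_0^{\,q-1}\varepsilon^{-(q-2)}V,\qquad\inf_{a\in A}\int\min\{L(a,\theta),u(\theta)\}\,\Pi(d\theta)\ge(1-\varepsilon)V.\tag{2.7}$$

**Proof:** Scale $L$ so that $V=1$, and let $t=(\varepsilon/c_0)^d$. We seek $\phi\in L^\infty(m)$ with $0\le\phi\le1$ and

$$\int_{B_a}\phi\,dm\ge1-\varepsilon+t\int\phi\,dm\tag{2.8}$$

for all $a\in A$. The left side is weak\* continuous because $m(B_a)<\infty$. The right side is weak\* lower semicontinuous on nonnegative functions because $m$ is $\sigma$-finite. By weak\* compactness it suffices to satisfy (2.8) for $a$ in an arbitrary finite set $X\subset A$.

Partition the points $z$ according to the trace $T=D_z\cap X$. To each trace $T\ne X$ that occurs, attach the set $D=\operatorname{conv}T$ and the mass $m_D$ of its cell. This mass is finite by A3. We have $D\cap X=T$, and $D\subset D_z$ throughout the cell. Hence the sum in (2.4) is at least $f(x)\ge1$ for $x\in\operatorname{conv}X$.

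Consider functions $\phi$ equal to a constant $\phi_D\in[0,1]$ on each of these cells and zero elsewhere. The finite-dimensional minimax theorem and Proposition 2.3 give

$$\max_\phi\min_{a\in X}\Big(\int_{B_a}\phi\,dm-t\int\phi\,dm\Big)=\min_\lambda\sum_Dm_D(p_D-t)_+\ge1-\varepsilon.$$

So there is a $\phi$ satisfying (2.8) on all of $A$.

Put $u(\theta)=\int_0^\infty\phi(\theta,s)\,ds$. The left side of (2.8) is at most $\int\min\{L(a,\cdot),u\}\,d\Pi$, which proves the second inequality in (2.7). It is also at most $f(a)$. Taking the infimum over $a$ gives $t\int u\,d\Pi\le\varepsilon$, which is the first inequality. ∎

**2.9 Remark:** For indicator losses, Theorem 2.6 is an approximate, weighted relative of Helly's theorem with tolerance, due to Montejano and Oliveros [15]. Their theorem preserves the minimum number of missed sets exactly, by a subfamily whose size is bounded by a polynomial in that number. In (2.7) the mass retained is linear in $V$.

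## 3. Monte Carlo Approximations with a Suitable Importance Distribution

We keep $q\ge3$ and $d=q-1$. For $j\ge1$, let $u_j$ be given by Theorem 2.6 with $\varepsilon=2^{-j}$, put $U_j=\int u_j\,d\Pi>0$, and choose $a_j$ with $f(a_j)\le(1+2^{-j})V$. Given weights $\alpha_j\ge0$ with sum one, define $P$ by

$$\frac{dP}{d\Pi}=r=\frac13\Big(1+\sum_j\alpha_j\frac{L(a_j,\cdot)}{f(a_j)}+\sum_j\alpha_j\frac{u_j}{U_j}\Big).\tag{3.1}$$

The constant term is the defensive component of Hesterberg [7] and ensures $w\le3$. The first sum prevents overestimation of $V$ and the second prevents underestimation.

The infima and lexicographic minima below are measurable for the completed $\sigma$-fields, by the measurable projection theorem.

**3.2 Proposition:** *Assume A1–A3 and $q\ge3$, and let $P$ be given by (3.1). If $J\ge1$ and $\alpha_1,\dots,\alpha_J>0$, then for $n\ge2$*

$$e_n(P)\le3\cdot2^{-J}+C\sigma\sqrt{\frac{q\log n}{n}},\qquad\text{where}\quad\sigma^2=6c_0^d\sum_{j=1}^J\frac{2^{j(d-2)}}{\alpha_j}.\tag{3.3}$$

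**Proof:** Take $V=1$. The variable $L(a_J,\theta)w(\theta)$ has mean $f(a_J)\le3/2$ and is at most $3f(a_J)/\alpha_J$. Its variance is therefore at most $7/\alpha_J\le\sigma^2$, and

$$E(\inf f_n-1)_+\le2^{-J}+\sigma/\sqrt n.\tag{3.4}$$

It remains to bound $E\inf f_n$ from below. Write $r=r_0+\frac13\sum_j\alpha_ju_j/U_j$, and let $E_j=\{(\theta,s):s<u_j(\theta)\}$. The function

$$\rho(\theta,s)=r_0(\theta)e^{-s}+\frac13\sum_j\frac{\alpha_j}{U_j}1_{E_j}(\theta,s)$$

is a positive probability density with respect to $m$, with $\theta$-marginal $P$. Draw $z_i=(\theta_i,s_i)$ independently from it and put

$$g_n(a)=\frac1n\sum_{i=1}^n\frac{1_{B_a}(z_i)}{\rho(z_i)}.$$

Given $\theta_1,\dots,\theta_n$, the mean of $g_n(a)$ is $f_n(a)$. Thus $E\inf_Kf_n\ge E\inf_Kg_n$ for every nonempty compact convex $K\subset A$.

Next we construct a minorant of $1_{B_a}$ with small variance. Let $E_j'=E_j\setminus\bigcup_{i<j}E_i$ and $b_j=m(B_a\cap E_j')$. By (2.7), $b_1+\dots+b_j\ge1-2^{-j}$ for every $j$. Define

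$$\psi_a=\sum_{j=1}^J\min\{1,2^{1-j}/b_j\}\,1_{B_a\cap E_j'},$$

the coefficient being one when $b_j=0$. Then

$$0\le\psi_a\le1_{B_a},\qquad\int\psi_a\,dm\ge1-2^{-J},\qquad\int\frac{\psi_a^2}{\rho}\,dm\le\sum_{j=1}^J2^{1-j}\frac{3U_j}{\alpha_j}\le\sigma^2.\tag{3.5}$$

The middle inequality is immediate if all coefficients equal one. Otherwise, let $j$ be the first index with $b_j>2^{1-j}$. The first $j$ terms then contribute at least $(1-2^{1-j})+2^{1-j}=1$.

For $I\subset\{1,\dots,n\}$ with $|I|\le q+1$, let $x_I=x_K(\{D_{z_i}:i\in I\})$, replacing the value $\infty$ by a fixed point of $K$. Given $a\in K$, apply (2.1) to those $D_{z_i}$ that contain $a$. This gives an $I$ for which $x_I$ lies in all of them, so that $g_n(x_I)\le g_n(a)$. Hence $\inf_Kg_n=\min_Ig_n(x_I)$.

Put

$$\Delta_I=\frac1n\sum_{i\notin I}\Big(\int\psi_{x_I}\,dm-\frac{\psi_{x_I}(z_i)}{\rho(z_i)}\Big).$$

By (3.5) and the inequality $|I|/n\le\sqrt{(q+1)/n}$,

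$$g_n(x_I)\ge1-2^{-J}-\sqrt{(q+1)/n}-\Delta_I.$$

Conditionally on $(z_i)_{i\in I}$, the variables $\psi_{x_I}(z_i)/\rho(z_i)$, $i\notin I$, are independent and nonnegative, with mean $\int\psi_{x_I}\,dm$ and second moment at most $\sigma^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $Ee^{\eta\Delta_I}\le e^{\eta^2\sigma^2/(2n)}$ for all $\eta>0$. There are at most $(n+1)^{q+1}$ sets $I$, so

$$E\max_I\Delta_I\le\sigma\sqrt{2(q+1)\log(n+1)/n}.$$

These bounds do not depend on $K$. Letting $K$ increase to $A$ and using dominated convergence,

$$1-E\inf f_n\le2^{-J}+C\sigma\sqrt{q\log n/n}.$$

Combine this with (3.4) and the identity $|y|=2y_+-y$. ∎

**3.6 Theorem:** *Assume A1–A3.*

*(i) For each $n\ge2$ there is an importance distribution $P$ with $w\le3$ such that*

$$e_n(P)\le C(\log n/n)^{1/(q-1)}\quad\text{if }q\ge4,\qquad e_n(P)\le Cn^{-1/2}(\log n)^{3/2}\quad\text{if }q\le3.$$

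*(ii) There is a single $P$ with $w\le3$ for which $\inf f_n\to V$ almost surely and, for all $n\ge2$,*

$$e_n(P)\le C((\log n)^3/n)^{1/(q-1)}\quad\text{if }q\ge4,\qquad e_n(P)\le Cn^{-1/2}(\log n)^2\quad\text{if }q\le3.$$

**Proof:** If $q\le3$, regard $A$ as a subset of $\mathbb R^3$, so that $d=2$, and let $J=\lceil\log_2n\rceil$. For (i) take $\alpha_j=1/J$ for $j\le J$, which gives $\sigma\le CJ$. For (ii) take $\alpha_j=1/(j(j+1))$ for all $j$, which gives $\sigma\le CJ^{3/2}$. In both cases (3.3) gives the stated bound.

Now let $q\ge4$. For (i) put $\delta=(\log n/n)^{1/d}$. Since $e_n(P)\le2$ for every $P$, we may assume $2c_0\delta\le1/2$. Choose $J\ge1$ with $2c_0\delta\le2^{-J}<4c_0\delta$, and take $\alpha_j$ proportional to $2^{j(d-2)/2}$ for $j\le J$. As $d\ge3$, summing the geometric series gives $\sigma^2\le Cc_0^d2^{J(d-2)}$. Hence

$$\sigma^2\,\frac{q\log n}{n}\le Cq\,2^{-2J}(c_0\delta2^J)^d\le Cq\,2^{-d}\,2^{-2J}\le C\delta^2,$$

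and (3.3) gives $e_n(P)\le C\delta$.

For (ii) take $\alpha_j=1/(j(j+1))$, put $\delta=((\log n)^3/n)^{1/d}$, and choose $J$ in the same way. Then $J\le C\log n$ and $\sigma^2\le Cc_0^d2^{J(d-2)}(\log n)^2$, so the same computation applies.

For a fixed $P$, the infimum of the unnormalized sum in (1.2) is superadditive over consecutive blocks of draws, and its mean is at most $nV$. By Kingman's subadditive ergodic theorem, $\inf f_n$ converges almost surely. In (ii) the limit is $V$ because $e_n(P)\to0$. ∎

**3.7 Remark:** The theorem does not extend to the whole function $f$, or to all minimizers of $f_n$. Let $A=\mathbb R^2$ and let $a_1,\dots,a_M$ be the vertices of a regular polygon, with $M>\max\{n,3\}$. Let state $0$ have mass $\eta$ and constant loss one. For $1\le i\le M$, let state $i$ have mass $(1-\eta)/M$ and loss $1\{a\notin\operatorname{conv}\{a_j:j\ne i\}\}$. Then $V=\eta$, attained at the centre. For every $P$ some state $i\ge1$ is not drawn, and $a_i$ then minimizes $f_n$. Yet $f(a_i)/V\to\infty$ as $\eta\to0$.

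**3.8 Remark:** Finiteness of $f$ cannot be dropped. Let $A=\{(x,y):x\ge0\}$. Give mass $1/2$ to a state with loss $1\{y<1\}$. Spread the remaining mass uniformly over states $\theta\in(0,1)$ with loss $\theta^{-1}1\{y>\theta x\}$. Then $f=\infty$ for $y>0$, and $V=1/2$. Taking $y=1$ and $x$ large shows that $\inf f_n=0$ for every sample.

## 4. Lower Bounds for Point Estimation

In this section $A=\Theta=\mathbb R^q$ and

$$L(a,\theta)=1\{\|a-\theta\|>1\}.\tag{4.1}$$

We construct priors with many actions, each of which looks better than the Bayes action unless the sample visits its own region of $\Theta$.

**4.2 Proposition:** *Let $0<\varepsilon<1$ and $M\ge4$ satisfy $e^{-\sqrt M/2}\le\varepsilon/2$. Suppose we are given points $a_1,\dots,a_M$ and two finite families of closed half-spaces, called hard and soft, the soft ones carrying positive weights. Assume that:*

*(a) every point common to the hard half-spaces lies outside soft half-spaces of total weight at least $1$;*

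*(b) the soft half-spaces not containing $a_i$ have total weight at most $1-\varepsilon$, for each $i$;*

*(c) each hard half-space contains all but at most one of the $a_i$.*

*Then for the loss (4.1) there is a prior with a bounded density and $V>0$ such that $e_n(P)\ge\varepsilon/2$ for every importance distribution $P$ and every $n\le\frac18M\log M$.*

**Proof:** Give every hard half-space weight one. Let $H^\eta$ denote the half-space $H$ with its boundary moved outward by $\eta$. By Farkas' lemma we can fix $\eta>0$ so that every subfamily with empty intersection still has empty intersection after this enlargement.

For all sufficiently large $R$ and each $H$, there is a nonempty open set of centres $\theta$ for which the closed ball of radius $R$ about $\theta$ lies in $H^\eta$ and contains all $a_i\in H$. Choose pairwise disjoint small balls $O_H$ inside these open sets. Rescale so that $R=1$, and let $\Pi$ spread the weight of $H$ uniformly over $O_H$. We leave $\Pi$ unnormalized, which does not affect relative errors.

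For any $x$, the value $f(x)$ is at least the total weight of those $H$ with $x\notin H^\eta$. The remaining half-spaces have a common point $x'$, by the choice of $\eta$. The half-spaces not containing $x'$ have total weight at least one, by (a) and the choice of the hard weights. Hence $V\ge1$.

Let $\Theta_0$ be the union of the $O_H$ with $H$ soft. For $i\ge1$, let $\Theta_i$ be the union of the $O_H$ with $H$ hard and $a_i\notin H$. These sets are disjoint by (c). Outside $\Theta_0\cup\Theta_i$ the loss of $a_i$ vanishes $\Pi$-almost everywhere, and by (b)

$$\int_{\Theta_0}L(a_i,\theta)\,\Pi(d\theta)\le1-\varepsilon.$$

Fix $P$, and let $\mathcal N$ be the event that some $\Theta_i$ with $i\ge1$ receives no draw. At least $M/2$ of these sets have $P$-probability at most $2/M$. Each such set is missed with probability at least $e^{-4n/M}\ge M^{-1/2}$. Multinomial counts are negatively associated [9], so the probability that several counts are all positive is at most the product of the individual probabilities. Thus

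$$\Pr(\mathcal N^c)\le e^{-\sqrt M/2}\le\varepsilon/2.$$

Condition on which of the sets $\Theta_i$, if any, contains each draw, and let $n_0$ be the number of draws in $\Theta_0$. On $\mathcal N$, take the first $i\ge1$ for which $\Theta_i$ was missed. The conditional mean of $f_n(a_i)$ is at most $(1-\varepsilon)n_0/(nP(\Theta_0))$. Therefore $E[1_{\mathcal N}\inf f_n]\le1-\varepsilon$. Since $V\ge1$,

$$E|\inf f_n-V|\ge E[1_{\mathcal N}(V-\inf f_n)]\ge(1-\varepsilon/2)V-(1-\varepsilon)\ge\varepsilon V/2.\qquad∎$$

**4.3 Theorem:** *Consider the loss (4.1) and let $n\ge2$. For each of the following bounds there is a prior with a bounded density and $V>0$, allowed to depend on $q$ and $n$, for which the bound holds for every importance distribution $P$:*

*(i) $e_n(P)\ge c_q(\log n/n)^{1/(q-1)}$, if $q\ge3$;*

*(ii) $e_n(P)\ge c\,n^{-2/(q-1)}$, if $q\ge3$;*

*(iii) $e_n(P)\ge c\,n^{-1/2}$, if $q\ge1$.*

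**Proof:** (i) Let $d=q-1$, let $k$ be a positive integer and put $\varepsilon=1/(dk+1)$. For each vector $\nu$ of $q$ nonnegative integers with sum $k$, let

$$a_\nu=(\sqrt{\nu_1},\dots,\sqrt{\nu_q}).$$

These are $M=\binom{k+d}{d}\ge k^d/d!$ distinct points on the sphere of radius $\sqrt k$. Hence there is $k'<k$ with $\langle a_\nu,a_{\nu'}\rangle\le k'$ for all $\nu\ne\nu'$.

The hard half-spaces are $\{\langle a_\nu,x\rangle\le k'\}$ for all $\nu$, and $\{x_j\ge0\}$ for all $j$. They satisfy (c). The soft half-spaces are $\{x_j\ge\sqrt i\}$ for $1\le j\le q$ and $1\le i\le k$, each with weight $\varepsilon$. Each $a_\nu$ lies in exactly $k$ of these $qk$ sets, which gives (b).

A nonnegative vector $x$ lying in at least $k$ soft half-spaces dominates some $a_\nu$ coordinatewise. Then $\langle a_\nu,x\rangle\ge k$, so $x$ lies outside a hard half-space. A point common to the hard half-spaces therefore misses at least $dk+1$ soft ones, which gives (a).

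Take $k=\lceil C_q(n/\log n)^{1/d}\rceil$ with $C_q$ large. Then $M\log M\ge8n$ and $e^{-\sqrt M/2}\le\varepsilon/2$, and Proposition 4.2 gives (i).

(ii) We use the classical obstruction to approximating a ball by a polytope with few facets; see [5]. Let $0<\delta\le1/100$. As hard half-spaces take finitely many that contain the unit ball and whose intersection lies in the ball of radius $1+\delta$.

On the sphere of radius $1+2\delta$ choose $M\ge(36\delta)^{-d/2}$ points at mutual distances at least $6\sqrt\delta$. They can be obtained by lifting a maximal separated subset of the unit ball of $\mathbb R^d$. The midpoint of any two of them has squared norm at most $(1+2\delta)^2-9\delta\le1$. So no hard half-space excludes two of them, which gives (c).

Let $\xi$ be a standard normal vector and $F$ the standard normal distribution function. A point $x$ lies outside the half-space $\{\langle\xi,\cdot\rangle\ge1\}$ with probability $F(1/\|x\|)$. This is nonincreasing in $\|x\|$, and it drops by at least $\delta/5$ between the radii $1+\delta$ and $1+2\delta$. By the uniform law of large numbers for half-spaces [19], some finite sample of vectors $\xi$ reproduces these probabilities within $\delta/20$ for all $x$. Take the corresponding half-spaces as soft, with a suitable common weight. Then (a) and (b) hold with $\varepsilon=\delta/10$.

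Now set $\delta=c_1n^{-2/d}$. Since $d\ge2$, we have $M\ge n/(36c_1)$ and $M\ge1/(36\delta)$. All conditions of Proposition 4.2 hold if the absolute constant $c_1$ is small enough, and (ii) follows.

(iii) Let $\Pi$ be uniform on two balls of radius $1/2$ whose centres are at distance $4$, so that $V=1/2$. One of the balls has $P$-probability $p\in(0,1/2]$. Let $N$ be the number of draws in it, and let $a$ be the centre of the other ball. Then $E[f_n(a)\mid N]=VN/(np)$, and Jensen's inequality gives

$$e_n(P)\ge E\Big(1-\frac N{np}\Big)_+=\frac{E|N-np|}{2np}.$$

With $v=np(1-p)$, the fourth central moment of $N$ is at most $v+3v^2$. Hölder's inequality yields $E|N-np|\ge v/\sqrt{1+3v}$, and (iii) follows. ∎

Theorems 3.6 and 4.3 together prove (1.4), (1.5) and (1.6).

**4.4 Remark:** The exponent in Theorem 2.6 is also optimal. For the prior in (i), suppose that truncation at $u$ leaves a Bayes risk of at least $(1-\varepsilon/2)V$. Evaluating at the actions $a_\nu$ shows that $u$ has integral at least $\varepsilon V/2$ over each of the $M$ disjoint sets $\Theta_i$. Hence $\int u\,d\Pi\ge c_q\varepsilon^{-(q-2)}V$.
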